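# The Decoding Delay Needed to Outperform Huffman Code

Claude

*Autonomous unpublished manuscript*

## Abstract

For an i.i.d. source on a finite alphabet, no binary code with finitely many code tables and a decoding delay of one bit is shorter on average than the Huffman code. This paper asks how many bits of delay a given source requires before the Huffman code can be outperformed. Let $\Delta$ be the difference between the largest and the smallest pointwise redundancy of the Huffman code. We prove that the Huffman code is optimal among $k$-bit delay decodable codes whenever $\Delta\le 2^{1-k}$. For every $k\ge2$, this bound is best possible if the alphabet size is unrestricted. For a fixed alphabet size, the threshold instead has the exact order $k^{-1/6}2^{-2k/3}$. Hence, for a fixed alphabet size and $\Delta\to0$, the least delay that outperforms the Huffman code is $\frac32\log_2\frac1\Delta-\frac14\log_2\log_2\frac1\Delta+O(1)$.

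## 1 Introduction

An i.i.d. source emits symbols from an alphabet $\mathcal S$ of finite size $\sigma\ge2$, with probabilities $\mu(s)>0$. An encoder turns the symbols one at a time into codewords over $\mathcal C=\{0,1\}$. Huffman's algorithm [1] gives the best prefix-free code table. By McMillan's theorem [2], letting the decoder look ahead gains nothing as long as a single table is used.

For example, the Huffman code in Table 1 spends two bits per symbol, while the entropy is slightly smaller. Coding long blocks recovers part of the difference, but makes the decoder wait. We would like to know how much waiting is unavoidable.

**Table 1.** A source and its Huffman code.

| $s$ | a | b | c | d |
|---|---|---|---|---|
| $\mu(s)$ | 0.24 | 0.25 | 0.25 | 0.26 |
| codeword | 00 | 01 | 10 | 11 |

Yamamoto, Tsuchihashi, and Honda [3] introduced AIFV codes, which outperform the Huffman code for some sources with two tables and two bits of delay. Longer delays are used in [4, 9, 10]. Hashimoto and Iwata [5] formalized $k$-bit delay decodable code-tuples and proved that one bit of delay never helps. They later showed that AIFV codes are optimal for $k=2$ [7], and they bounded the number of tables needed for each $k$ [6, 8].

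Shayevitz, Meron, Feder, and Zamir [11] bounded the redundancy in terms of a delay counted in source symbols. They also review arithmetic codes whose redundancy decays exponentially in a delay counted in code bits. Such estimates show that the Huffman code of a non-dyadic source is eventually outperformed, but they do not show when it is exactly optimal. To our knowledge, the dependence of this critical delay on the source has not been studied.

This paper answers the question in terms of the *spread*
$$\Delta:=\max_{s}\big(\ell(s)+\log\mu(s)\big)-\min_{s}\big(\ell(s)+\log\mu(s)\big),$$
where $\ell(s)$ is the length of the Huffman codeword of $s$.

- The Huffman code is optimal for delay $k$ if $\Delta\le2^{1-k}$. For $k\ge2$, no larger bound works for all alphabets (Theorem 1). In Table 1 we have $\Delta<1/8$, so four bits of delay are useless for that source.
- For fixed $\sigma$ and large $k$, the transition occurs at $\Delta=\Theta(k^{-1/6}2^{-2k/3})$ (Theorem 2). In particular, the least delay at which a coin with probabilities $\frac12\pm\varepsilon$ can be compressed at all is $\frac32\log\frac1\varepsilon-\frac14\log\log\frac1\varepsilon+O(1)$ as $\varepsilon\to0$.

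## 2 Preliminaries

We write $\log$ for $\log_2$, $\lambda$ for the empty sequence, and $x\preceq y$ if $x$ is a prefix of $y$. For $c\in\mathcal C^*$, let $I(c)\subseteq[0,1)$ be the *dyadic interval* of numbers whose binary expansion begins with $c$. For $E\subseteq[0,1)$, let $|E|$ be its Lebesgue measure and $\operatorname{hull}E$ the shortest dyadic interval containing it.

Powers of two may have negative exponents, and $\lfloor t\rfloor_2$ is the largest one not exceeding $t$. For an integer $\alpha\ge0$, put
$$\Gamma_\alpha:=\{2^ej: e,j\in\mathbb Z,\ 1\le j\le2^\alpha\}.$$
Throughout, $k\ge1$. Definitions 1–3 follow [5]. The main notation is collected in Appendix B.

### 2.1 Code-Tuple

**Definition 1.** A *code-tuple* $F$ consists of a finite index set $[F]$ and mappings $f_i:\mathcal S\to\mathcal C^*$ and $\tau_i:\mathcal S\to[F]$ for $i\in[F]$. These extend to sequences by
$$f_i^*(\lambda)=\lambda,\quad \tau_i^*(\lambda)=i,\quad f_i^*(sx)=f_i(s)f^*_{\tau_i(s)}(x),\quad \tau^*_i(sx)=\tau^*_{\tau_i(s)}(x).$$
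It is *extendable* if every $f_i^*$ takes a non-empty value.

### 2.2 $k$-bit Delay Decodable Code-Tuple

**Definition 2.** $F$ is *$k$-bit delay decodable* if the following holds for all $i\in[F]$, $x\in\mathcal S^*$, and $c\in\mathcal C^k$: among the sequences $x'$ with $f_i^*(x)c\preceq f_i^*(x')$, either all or none begin with $x$.

These classes increase with $k$ [5, Lemma 2]. For an extendable $k$-bit delay decodable $F$, let $\mathcal P_i\ne\emptyset$ be the set of $c\in\mathcal C^k$ that are a prefix of some $f_i^*(x)$. Put
$$A_i(x):=\bigcup_{c\in\mathcal P_{\tau_i^*(x)}}I\big(f_i^*(x)c\big),\qquad v_i:=|A_i(\lambda)|.$$
The sets $\mathcal P_i$ appear in [6], and similar interval representations appear in [10, 11].

**Lemma 1.** The sets $A_i(xs)$, $s\in\mathcal S$, are disjoint subsets of $A_i(x)$.

*Proof of Lemma 1:* Let $j=\tau_i^*(x)$. For $c\in\mathcal P_{\tau_j(s)}$, the first $k$ bits of $f_j(s)c$ belong to $\mathcal P_j$. This gives the inclusion.

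Suppose that $A_i(xs)$ meets $A_i(xs')$ with $s\ne s'$. By symmetry we may assume $f_i^*(xs)c\preceq f_i^*(xs')c'$ for some $c\in\mathcal P_{\tau_j(s)}$ and $c'\in\mathcal P_{\tau_j(s')}$. Then $f_i^*(xs)c$ is a prefix of the encoding of an extension of $xs$, and also of an extension of $xs'$. This contradicts Definition 2. $\square$

### 2.3 Average Codeword Length

**Definition 3.** $F$ is *regular* if the Markov chain that moves from $i$ to $\tau_i(s)$ with probability $\mu(s)$ has a unique stationary distribution $\pi$. Its *average codeword length* is then $L(F):=\sum_i\pi_i\sum_s\mu(s)|f_i(s)|$.

Let $L^{(k)}$ be the infimum of $L(F)$ over regular, extendable, $k$-bit delay decodable code-tuples. Fix any Huffman code, with lengths $\ell(s)$, average length $L_{\rm Huff}$, and spread $\Delta$. We call it *$k$-optimal* if $L^{(k)}=L_{\rm Huff}$. Let $\kappa(\mu)$ be the least $k$ for which it is not $k$-optimal, and let $H$ be the entropy of $\mu$.

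Put $\nu(s):=2^{-\ell(s)}$, $r(s):=\mu(s)/\nu(s)$, and $p:=2^{1-\sigma}$. Then $\nu$ is a probability distribution with $p\le\nu(s)\le\frac12$. Also, $\min r\le1\le\max r$ and $\max r/\min r=2^\Delta$. We extend $\mu$ and $\nu$ to sequences multiplicatively, and $\ell$ additively. The quantity
$$Z_i(x):=|A_i(x)|/\nu(x)=2^{\ell(x)-|f_i^*(x)|}\,v_{\tau_i^*(x)}$$
measures how far $F$ is ahead of the Huffman code. By its definition and Lemma 1,
$$Z_i(x)\in\Gamma_k,\qquad \sum_s\nu(s)Z_i(xs)\le Z_i(x).\tag{1}$$

The next lemma is our tool for proving optimality. It is a standard potential argument. The same cancellation makes $L(F)$ invariant under the rotation of [5] and underlies the virtual costs of [10].

**Lemma 2.** Let $T\ge1$, and let $\varphi:(0,\infty)\to\mathbb R$ satisfy $\varphi(2z)=\varphi(z)-K$ for a constant $K>0$. Suppose that every extendable $k$-bit delay decodable $F$ and every $i\in[F]$ satisfy
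$$\sum_{x\in\mathcal S^T}\mu(x)\big(\varphi(Z_i(x))-\varphi(v_i)\big)\ge0.\tag{2}$$
Then the Huffman code is $k$-optimal.

*Proof of Lemma 2:* We have $\varphi(Z_i(x))=\varphi(v_{\tau_i^*(x)})+K(|f_i^*(x)|-\ell(x))$. Averaging (2) with the weights $\pi_i$ cancels the terms $\varphi(v_j)$ and leaves $KT(L(F)-L_{\rm Huff})\ge0$. $\square$

To construct codes, we reverse Lemma 1.

**Definition 4.** A *$k$-layout* is a family of non-empty sets $A(x)$, $x\in\mathcal S^*$, with $A(\lambda)=[0,1)$ and the following properties.

- The sets $A(xs)$, $s\in\mathcal S$, are disjoint subsets of $A(x)$.
- $A(x)$ is a union of dyadic intervals of length $2^{-k}|\operatorname{hull}A(x)|$.

**Lemma 3.** Every $k$-layout satisfies
$$L^{(k)}\le\liminf_{N\to\infty}\frac1N\sum_{x\in\mathcal S^N}\mu(x)\log\frac1{|A(x)|}.$$

The proof is in Appendix A.

## 3 The Range of Optimality of Huffman Code

Our main results are the following two theorems.

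**Theorem 1.**

1. For every source and every $k\ge1$, the Huffman code is $k$-optimal if $\Delta\le2^{1-k}$.
2. For every $k\ge2$ and $2^{1-k}<\delta<1$, there is a source on some finite alphabet with $\Delta=\delta$ whose Huffman code is not $k$-optimal.

In particular, every integer $k\ge2$ equals $\kappa(\mu)$ for some source.

**Theorem 2.** Put $t_k:=k^{-1/6}2^{-2k/3}$. For every $\sigma\ge2$ there are positive constants $c_1,c_2,k_0$ such that the following hold for all sources with $\sigma$ symbols.

1. If $\Delta\le c_1t_k$, then the Huffman code is $k$-optimal.
2. If $k\ge k_0$ and $\Delta\ge c_2t_k$, then it is not $k$-optimal.

Consequently, for $0<\Delta\le\frac12$,
$$\kappa(\mu)=\tfrac32\log\tfrac1\Delta-\tfrac14\log\log\tfrac1\Delta+O(1),$$
where the error is bounded in terms of $\sigma$ only.

The order $t_k$ can be explained informally. Suppose that each code bit is fixed after the source has been read to relative precision $\eta$. The delay constraint then causes a rounding loss of about $4^{-k}/\eta$ per bit. The smallest adjustment that the code can make has size $\eta$ and costs $\eta^2$. One adjustment can respond to the last $O(k)$ symbols, and so earns about $\Delta\sqrt k\,\eta$. Thus we need $\Delta\sqrt k\,\eta\gtrsim\eta^2+k4^{-k}/\eta$. The best choice is $\eta^3=k4^{-k}$, which gives $\Delta\gtrsim t_k$.

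The proofs occupy four subsections.

1. Subsection 3.1 proves Theorem 1.
2. Subsection 3.2 constructs a convex potential for a fixed alphabet.
3. Subsection 3.3 constructs a code that exploits the bias once in every $\Theta(k)$ bits.
4. Subsection 3.4 deduces Theorem 2.

### 3.1 Proof of Theorem 1

Put $m:=2^{k-1}$. List $\Gamma_k$ in increasing order as $(\gamma_n)_{n\in\mathbb Z}$ with $\gamma_0=1$, so that $\gamma_{n+m}=2\gamma_n$.

*Proof of part 1:* Let $\varphi$ be continuous with slope $-2^{-n/m}$ on $[\gamma_n,\gamma_{n+1}]$. It is convex, and $\varphi(2z)-\varphi(z)$ is a negative constant. By (1), $v_i=\gamma_n$ for some $n$. Put $a:=2^{-n/m}$. Then
$$\varphi(z)-\varphi(v_i)\ge\begin{cases}a(v_i-z)&\text{if } z\ge v_i,\\ 2^{1/m}a(v_i-z)&\text{if } z\le v_i.\end{cases}$$
Since $\max r\le2^{1/m}\min r$, both cases give $r(s)(\varphi(z)-\varphi(v_i))\ge(\max r)\,a\,(v_i-z)$. Substitute $z=Z_i(s)$ and sum with the weights $\nu(s)$. By (1), this proves (2) with $T=1$. $\square$

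*Proof of part 2:* Let $M$ be a large power of two. For each $l=M+1,\dots,2M$, take a class of $2^l/M$ symbols with $\ell(s)=l$. Call half of each class *heavy* and the other half *light*. Let $\mu(s)$ be proportional to $2^{\delta-l}$ for heavy symbols and to $2^{-l}$ for light symbols. Each class has probability $1/M$.

These are the Huffman lengths. Indeed, let $\ell+d\neq\ell$ be other integer lengths satisfying Kraft's inequality, so that some $d(s)\ge1$. We have $d\ge2(1-2^{-d})$ for integers $d\ge1$ and $d\ge1-2^{-d}$ for integers $d\le0$. Since $2\min r>\max r$,
$$\sum_s\mu(s)d(s)>(\max r)\sum_s\nu(s)(1-2^{-d(s)})\ge0.$$
Hence $\Delta=\delta$.

We build a $k$-layout in which $A(x)$ is an interval of length $\gamma_{n(x)}\nu(x)$ that begins at the left end of its hull. Put $n(\lambda)=0$, and obtain $n(xs)$ from $n=n(x)$ as follows.

- A light symbol subtracts $1$.
- A heavy symbol adds $1$. However, if $m\mid n$, only half of the heavy symbols of each class add $1$, and the others add $0$.
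- A symbol in one of the first 16 classes subtracts $m$ in addition.

The gap $\gamma_{n+1}-\gamma_n$ equals $\gamma_n-\gamma_{n-1}$, except that it is twice as large when $m\mid n$. So the required lengths $|A(xs)|$ add up to $(1-8/M)|A(x)|$.

To place these intervals, rescale the hull of $A(x)$ to $[0,1)$. Then $A(x)=[0,v)$ with $v\in\Gamma_k\cap(\frac12,1]\subseteq2^{-k}\mathbb Z$. Let $b_s$ be the least power of two that is at least $|A(xs)|$, so that $b_s<4v2^{-\ell(s)}\le2^{-k}$. In non-increasing order of $b_s$, put $A(xs)$ at the left end of an unused dyadic interval of length $b_s$ in $[0,v)$.

Suppose that this fails at some length $b$. Fewer than $8v/(bM)$ symbols have $b_s\ge b$. A placed interval of length $a$ meets at most $a/b+1$ dyadic intervals of length $b$. Hence $v<(1-8/M)v+8v/M$, a contradiction. So the layout exists.

Without the third rule, $n(x)$ is a nearest-neighbour random walk whose up and down probabilities $u_n,d_n$ have period $m$ and satisfy
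$$\prod_{n=0}^{m-1}u_n/d_n=2^{\delta m}/2>1.$$
Let $\omega$ be its stationary distribution modulo $m$. The flow $\omega_nu_n-\omega_{n+1}d_{n+1}$ does not depend on $n$. It is positive, since otherwise the product above would be at most 1. So this walk has a positive mean step, independent of $M$.

The third rule does not affect $n$ modulo $m$ and lowers the mean step by $16m/M$. For large $M$ the mean step remains positive. Since $\log(1/|A(x)|)=\ell(x)-n(x)/m+O(1)$, Lemma 3 gives $L^{(k)}<L_{\rm Huff}$.

If also $\delta\le2^{2-k}$, then part 1 gives $\kappa(\mu)=k$. $\square$

### 3.2 A Convex Potential for a Fixed Alphabet

In this subsection, implied constants depend only on $\sigma$, and $k$ is sufficiently large. We measure distances on $(0,\infty)$ by $\operatorname{dist}(z,z'):=|\ln(z/z')|$. For $\alpha\ge1$, consecutive points of $\Gamma_\alpha$ are at distance between $2^{-\alpha}$ and $2^{1-\alpha}$. Put
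$$T:=3k+1,\qquad k':=k+\sigma+3,\qquad \zeta:=p^T4^{-k},\qquad 2^{\alpha_0}:=k^{-1/3}2^{2k/3}.$$
For integers $0\le\alpha\le k'$ and $h\ge1$, define
$$\mathcal R_{\alpha,h}:=\{2^ej/M:\ e,j,M\in\mathbb Z,\ 1\le M\le h^2,\ 1\le j\le h^22^{k'-\alpha-\lfloor h/2\rfloor}\},$$
$$d_\alpha(z):=\min_h\frac{\operatorname{dist}(z,\mathcal R_{\alpha,h})}{9h^2},$$
where empty sets are omitted from the minimum. Let $g_\alpha:=1+|\alpha-\alpha_0|$. Let $q_\alpha:=\sqrt k\,2^{-\alpha/2}/g_\alpha$ if $\alpha>k/2$, and $q_\alpha:=0$ otherwise. Finally, define
$$\theta(z):=\frac1{66}\left(\zeta+\min_{0\le\alpha\le k'}\Big\{\operatorname{dist}(1/z,\Gamma_\alpha)+\frac{q_\alpha^2d_\alpha(z)^2}{2^{-\alpha}+q_\alpha d_\alpha(z)}\Big\}\right).\tag{3}$$
The function $\theta$ is positive and 1-Lipschitz, and $\theta(2z)=\theta(z)$. Taking $\alpha=\lfloor k/2\rfloor$ shows that $\theta\le2^{-k/2}$. Put $W:=\int_1^2\frac{dz}{z\theta(z)}$, so that $W\ge T$.

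**Lemma 4.** $W=O(k^{-1/3}2^{2k/3})$.

The proof is in Appendix A. Define $\varphi$, up to a constant, by
$$\varphi'(z)=-\int_z^\infty\frac{dt}{t^2\theta(t)}.$$
It is convex and decreasing, and $\varphi(2z)-\varphi(z)$ is a negative constant. Splitting the integral at the points $2^jz$ gives
$$W\le-z\varphi'(z)\le2W.\tag{4}$$

Fix an extendable $k$-bit delay decodable $F$ and an index $i$, which we now omit. Put
$$\vartheta:=\theta(v),\qquad u(x):=|A(x)|/v,\qquad D(x):=\operatorname{dist}(Z(x),v),$$
$$B(x):=\varphi(Z(x))-\varphi(v)-\varphi'(v)(Z(x)-v),\qquad G:=\sum_{x\in\mathcal S^T}\nu(x)\varphi(Z(x))-\varphi(v).$$

By (1) and Jensen's inequality, $\varphi(Z(x))\le\sum_s\nu(s)\varphi(Z(xs))$. Together with (4), this shows that every complete prefix-free set $\mathcal Y$ of sequences of length at most $T$ satisfies
$$\sum_{y\in\mathcal Y}\nu(y)B(y)+W\Big(1-\sum_{y\in\mathcal Y}u(y)\Big)\le G.\tag{5}$$
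Here $B\ge0$, and the second term is non-negative by Lemma 1.

Taylor's formula gives
$$B\ge\int_0^D\frac{1-e^{\xi-D}}{\theta(ve^{\pm\xi})}\,d\xi,$$
with the sign of $Z-v$. If $D\ge1$, then $[0,D-0.3]$ contains at least $D/2$ periods of length $\ln2$, on which the numerator exceeds $\frac14$. If $D<1$, the numerator is at least $D/4$ on $[0,D/2]$. Therefore
$$B\ge WD/8\quad\text{if }D\ge1,\tag{6}$$
$$B\ge\frac D4\int_0^{D/2}\frac{d\xi}{\theta(ve^{\pm\xi})}\ge\frac D4\ln\Big(1+\frac D{2\vartheta}\Big)\quad\text{if }D<1.\tag{7}$$

The following lemma is the main step. It says that any departure from the Huffman proportions within $T$ symbols has a definite cost.

**Lemma 5.** Either $Z(x)=v$ for all $x\in\mathcal S^T$, or $\vartheta=O(G)$.

*Proof of Lemma 5:* Suppose that $Z(x)\ne v$ for some $x\in\mathcal S^T$. Then $D(x)\ge2^{-k}$ by (1), and (5)–(7) give $G\ge\zeta/8$. So we may assume $\vartheta\ge\zeta$.

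*Step 1: cells and atoms.* Call $x$ *live* if $D<1$ on all prefixes of $x$, including $x$. A live $x$ satisfies
$$\tfrac13\nu(x)<u(x)<3\nu(x),\qquad|u(x)-\nu(x)|\le2\nu(x)D(x).\tag{8}$$
If also $|f^*(x)|<2k$, then $2^{1-3k}\le|A(x)|<3\cdot2^{-|x|}$, and so $|x|<T$.

For $k<n\le2k$, an *$n$-cell* is a dyadic interval $I\subseteq A(\lambda)$ of length $2^{-n}$. Its weight is $\omega_I:=2^{-n}/v$. The cells of all these levels have total weight $k$.

An *$n$-atom* is a live sequence $y$ with $|f^*(y)|\ge n>|f^*(y')|$, where $y'$ is $y$ without its last symbol. For a live $a$ with $|f^*(a)|<n$ and an $n$-cell $I$, let $\mathcal Y(a,I)$ be the set of $n$-atoms $y\succeq a$ with $A(y)\subseteq I$. Put
$$\operatorname{gap}(a,I):=\frac{|A(a)\cap I|}v-\sum_{y\in\mathcal Y(a,I)}u(y)\ge0,\qquad e(a,I):=W\operatorname{gap}(a,I)+\sum_{y\in\mathcal Y(a,I)}\nu(y)B(y).$$

Let $\mathcal A$ be a prefix-free set of live sequences, and choose levels $n(a)\in(k,2k]$ with $n(a)>|f^*(a)|$. We claim that
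$$\sum_{a\in\mathcal A}\ \sum_{n(a)\text{-cells }I}e(a,I)=O(G).\tag{9}$$
Extend each $a$ in all possible ways until it becomes an $n(a)$-atom or ceases to be live. Apply (5) to these extensions together with the sequences that complete $\mathcal A$. This bounds the terms $\nu(y)B(y)$. It also bounds the contribution of the parts of the sets $A(a)$ covered by no extension. The rest of the gaps is covered by extensions $y$ that are not live. For these, (6) and (8) give $Wu(y)\le3W\nu(y)/p\le24\nu(y)B(y)/p$. This proves (9).

*Step 2: the smallest atom of a cheap cell.* Call a cell *cheap* if $e(\lambda,I)\le\vartheta\omega_I$. By (9), the cells that are not cheap have total weight $O(kG/\vartheta)$.

Let $I$ be a cheap $n$-cell, and put $\omega:=\omega_I$ and $m:=\sum_{y\in\mathcal Y(\lambda,I)}\nu(y)\le3\omega$. By (7), live sequences satisfy $D\le4\vartheta+4B$. Hence (8) gives
$$|m-\omega|\le8\vartheta m+8e(\lambda,I)\le32\vartheta\omega.$$

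Choose $y\in\mathcal Y(\lambda,I)$ with the least value $\nu_0:=\nu(y)$. All values of $\nu$ are powers of two, so $m/\nu_0$ is an integer. Let $\alpha\ge0$ be the least integer with $m/\nu_0\le2^\alpha$. Then
$$\tfrac12\,2^{-\alpha}\omega\le\nu_0\le3\cdot2^{-\alpha}\omega.\tag{10}$$
The parent $y'$ has $|A(y')|=j2^{-n-k}$ for an integer $j$. By (8) and (10), $1\le j\le(9/p)2^{k-\alpha}\le2^{k'-\alpha}$. Thus $\alpha\le k'$ and $Z(y')\in\mathcal R_{\alpha,1}$.

Since $2^nm\in\Gamma_\alpha$ and $2^n\omega=1/v$, we have $\operatorname{dist}(1/v,\Gamma_\alpha)\le64\vartheta$. Put
$$d:=d_\alpha(v),\qquad\rho:=d/(2^{-\alpha}+q_\alpha d).$$
Now (3) and $\zeta\le\vartheta$ imply $q_\alpha^2\rho d\ge\vartheta$. Hence $\alpha>k/2$ and $d>0$, and (10) gives
$$\nu_0\rho d\ge\frac{g_\alpha^2\,\vartheta\,\omega}{2k}.\tag{11}$$
Within distance $d$ of $v$ we have $\theta\le2(2^{-\alpha}+q_\alpha d)$. It follows that $\rho\le2W$. By (7), it also follows that
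$$B(x)\ge\rho D(x)/16\quad\text{whenever }d\le D(x)<1.\tag{12}$$

*Step 3: charging the cell to an ancestor.* We have $D(y')\ge d$, because $Z(y')\in\mathcal R_{\alpha,1}$. Let $a$ be the shortest prefix of $y'$ with $D(a)\ge d$. Put $h:=n-|f^*(a)|\in[1,2k]$ and $b:=|A(a)\cap I|/v$. We claim that
$$h^2\nu_0\rho d\le48\big(bB(a)+e(a,I)\big).\tag{13}$$
If $b\ge h^2\nu_0/3$, this follows from (12).

Otherwise, write $\sum_{x\in\mathcal Y(a,I)}\nu(x)=M\nu_0$. By (8), $M$ is an integer with $1\le M\le h^2$ and $b\ge M\nu_0/3$. The measure $|A(a)\cap I|$ is a multiple of $2^{\min(h,k)-n-k}$. It therefore equals $j2^{\lfloor h/2\rfloor-n-k}$ for an integer $j$, and (10) gives $j\le h^22^{k-\alpha-\lfloor h/2\rfloor}$.

Hence $vb/(M\nu_0)\in\mathcal R_{\alpha,h}$, so that $\operatorname{dist}(b,M\nu_0)\ge9h^2d$. Using $b\ge M\nu_0/3$, and then (8) and (12), we obtain
$$3h^2dM\nu_0\le|b-M\nu_0|\le\operatorname{gap}(a,I)+2dM\nu_0+\frac{32}\rho\sum_{x\in\mathcal Y(a,I)}\nu(x)B(x).$$
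Since $\rho\le2W$, this proves (13).

*Step 4: summation.* Fix $(\alpha,h)$. The ancestors $a$ of the cheap cells with these parameters form a prefix-free set, because $d$ depends only on $\alpha$. Each $a$ determines the level $n=|f^*(a)|+h$, and its values $b$ add up to at most $u(a)\le3\nu(a)$. By (5) and (9), the right sides of (13) add up to $O(G)$.

By (11), these cells have total weight $O\big(kG/(\vartheta g_\alpha^2h^2)\big)$. The sums of $g_\alpha^{-2}$ and $h^{-2}$ are bounded. So all cells together have weight $O(kG/\vartheta)$. This weight equals $k$, which proves the lemma. $\square$

### 3.3 Splitting and Dealing

The goal of this subsection is the following lemma. Put $\eta:=\sqrt k\,t_k$, so that $\eta^3=k4^{-k}$.

**Lemma 6.** For every integer $R\ge1$ there is a constant $C_R$ such that, if $k\ge C_R$ and $\Delta\le\eta$, then
$$L^{(k)}-H\le\sigma\big(400\Delta^2/R+C_Rt_k^2\big).$$

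In this subsection, implied constants depend only on $R$, $k$ is sufficiently large, and $w:=\lfloor k/10\rfloor$.

Read the Huffman encoding of the source as the binary expansion of a random point of $[0,1)$, and let $P$ be its law. Given the earlier bits, each value of the next bit has probability within $\frac12(1\pm\Delta)$. For a dyadic interval $I$, this has three consequences.

- **(P1)** If $E\subseteq I$ is a union of dyadic intervals of length $2^{-O(k)}|I|$, then $P(E)/P(I)=(1+O(k\eta))|E|/|I|$.
- **(P2)** If $E\subseteq I$ is an interval, then $P(E)/P(I)=|E|/|I|+O(\Delta)$. To see this, decompose $E$ into at most two dyadic intervals of each length.
- **(P3)** The density of $P(\cdot\mid I)$, averaged over dyadic intervals of length $2^{-j}|I|$ and normalized to mean 1, has variance at most $(1+\Delta^2)^j-1$.

We must avoid cutting off very short pieces. For this we use a nested-interval argument of the kind used in Schmidt's games [12]. Its proof is in Appendix A.

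**Lemma 7.** Let $a_1,\dots,a_N$ be affine real functions with non-zero slopes $b_1,\dots,b_N$, and put $\beta:=\frac12(17N)^{-2}$. There is $t\in[0,1]$ such that, for every $j$ and every power of two $g\le N|b_j|$, the point $a_j(t)$ is at least $2\beta g$ away from $g\mathbb Z$.

We use this lemma with one sufficiently large $N$ depending only on $R$, which fixes $\beta$. A point is *clear up to $l$* if, for every power of two $g\le l$, its Euclidean distance from $g\mathbb Z$ is either $0$ or at least $\beta g$. An interval $J$ is *clear* if both endpoints are clear up to $|J|$.

Suppose that $a_j(t)$ is moved by at most $g'$ to a point of $g'\mathbb Z$, where $g'$ is a power of two. The new point is clear up to $N|b_j|$. Indeed, for $g\ge g'/\beta$ this follows from the triangle inequality. For smaller $g$, the distance is $0$ or at least $g'$.

We shall build a tree of pairs $(U,V)$, in which $U$ is a set of Huffman outputs and $V$ is the interval of code space assigned to it. The children of a pair partition both $U$ and $V$. Every $U$ is a union of at most $2R$ intervals with endpoints in $\lfloor\eta|U|\rfloor_2\mathbb Z$, and $|\operatorname{hull}U|=O(2^w|U|)$. There are two operations.

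**Lemma 8 (splitting).** Suppose that the intervals forming $U$ are clear and have lengths at least $|U|/(8R)$. Let $V$ be a clear interval, and let $h\le2^{-k/4}$ be such that $h|V|$ is a power of two. Then $(U,V)$ can be partitioned into $O(1)$ pairs $(U_j,V_j)$ of clear intervals with the following properties.

1. $|U_j|=\Omega(|U|)$ and $|\operatorname{hull}U_j|\le|U|/2$, and likewise for $V_j$.
2. $P(U_j)/P(U)=(1+O(\eta+h))|V_j|/|V|$.
3. The new endpoints in $U$ are multiples of $\lfloor\eta|U|\rfloor_2$, and those in $V$ are multiples of $h|V|$.
4. The $V_j$ that are dyadic intervals cover at least half of $V$.

*Proof of Lemma 8:* Cut $U$ at the multiples of $\lfloor|U|/(8R)\rfloor_2$, and cut $V$ at the multiples of $\lfloor|V|/(50R)\rfloor_2$. This gives at most $20R$ and $100R+2$ pieces, respectively. By clearness, each piece has relative length $\Omega(1)$.

Lay the pieces of $U$ around a circle of length 1, mapping a piece $J$ affinely onto an arc of length $P(J)/P(U)$. Wrap $V$ affinely around the same circle, shifted by $t$. Each junction between pieces of one set then marks a point of the other set.

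These points are piecewise affine in $t$. The slopes have absolute value $|V|$ in $V$, and at least $|U|/2$ in $U$ by (P1). Apply Lemma 7 to all the affine branches, and also to the differences on the circle between a junction of $U$ and a junction of $V$. The number of functions is bounded in terms of $R$, independently of $\beta$. For the resulting $t$, all junctions are $\Omega(1)$ apart.

Round the marked points to the grids in property 3. This moves them by $O(\eta+h)$ on the circle, so it preserves their order. Cut at the rounded points, and pair the intervals lying between the same two consecutive junctions.

The intervals are clear, and properties 1 and 3 hold. Property 2 follows from (P2) and $\Delta\le\eta$. At most $20R+2$ pieces of $V$ are end pieces or receive a new cut, which gives property 4. $\square$

Each split costs $O(\eta^2)$, which we can afford only once in $\Theta(k)$ bits. The second operation emits $w$ bits by exact halving. It mixes $R$ parts of $U$, so that most of their bias is left for the next split to exploit.

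**Lemma 9 (dealing).** Let $U$ be a clear interval with $|\operatorname{hull}U|=O(|U|)$ and endpoints in $g\mathbb Z$, where $g:=\lfloor\eta|U|\rfloor_2$. There are sets $U(c)$, for binary sequences $c$ of length at most $w$, with $U(\lambda)=U$ and $U(c)=U(c0)\sqcup U(c1)$ for $|c|<w$, such that the following hold.

1. $|U(c)|=2^{-|c|}|U|$, and $U(c)$ is a union of at most $2R$ intervals with endpoints in $2^{-|c|}g\mathbb Z$.
2. For $|c|=w$, these intervals are clear and have lengths at least $|U(c)|/(8R)$.
3. The Kullback–Leibler divergence of $(P(U(c))/P(U))_{c\in\mathcal C^w}$ from the uniform distribution is at most $30k\Delta^2/R$ bits.

*Proof of Lemma 9:* Using Lemma 7 with slope $|U|/(8R)$, cut $U$ at points of $g\mathbb Z$ into $R$ clear intervals with lengths between $|U|/(2R)$ and $2|U|/R$. Call them *tracks*, and put $M:=2^w$.

Let $J$ be a track. For $0<j<M$, let $2^n$ be the denominator of $j/M$ in lowest terms. Take the interval concentric with $J$ of length $(1-j/M)|J|$, which is a multiple of $2^{-n}g$. Translate it using Lemma 7 with slope $|J|/(16M)$, and round both endpoints by the same amount into $2^{-n}g\mathbb Z$. The resulting interval $J^j$ has moved by at most $|J|/(8M)$, and its endpoints are clear up to $|J|/M$.

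Put $J^0:=J$ and $J^M:=\emptyset$. These intervals are nested. Each *shell* $J^j\setminus J^{j+1}$ has measure $|J|/M$ and consists of at most two clear intervals of length at least $|J|/(4M)$.

Index the shells of each track by the $w$-bit expansions of $j$, and choose a mask $m_J\in\mathcal C^w$ for each track. For $c\in\mathcal C^w$, let $U(c)$ consist of the shell with index $c\oplus m_J$ from every track. For shorter $c$, take the union over all extensions. A set $U(c)$ with $|c|=n$ meets $J$ in $J^j\setminus J^{j'}$, where $j,j'$ are consecutive multiples of $2^{w-n}$. This proves properties 1 and 2.

Let $\psi$ be the density of $P$, averaged over dyadic intervals of length $2^{-w}g$ and normalized to mean 1 on $U$. The interval $U$ is covered by at most two dyadic subintervals of its hull with lengths in $[|U|,2|U|)$. The means of $\psi$ on them differ by a factor $1+O(\Delta)$. By (P1) and (P3), the variance of $\psi$ on $U$ is therefore at most $10k\Delta^2$.

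Choose the masks independently and uniformly. For fixed $c\in\mathcal C^w$, the variable $MP(U(c))/P(U)$ has mean 1. It is a weighted average of independent shell means of $\psi$, with weights $|J|/|U|\le2/R$. Its variance is thus at most $20k\Delta^2/R$. So some choice of masks has $\chi^2$-divergence at most $20k\Delta^2/R$, which implies property 3. $\square$

*Proof of Lemma 6:*

*Step 1: the tree.* The root is $([0,1),[0,1))$. The *anchor* $(U^*,V^*)$ of a node $(U,V)$ is the last node on the path from the root to $(U,V)$ with $\operatorname{hull}U\subseteq U^*$. Put
$$h:=2^{-k}|\operatorname{hull}V^*|/|V|.$$

Call a node *ready* if it is the root or was produced by a split, $V$ is dyadic, and $|U^*|\le2^w|U|$. To a ready node we attach $w$ generations by Lemma 9, halving the code interval in each generation. The last generation of a deal is split by Lemma 8. So is every node that was produced by a split and is not ready.

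In every case a child has at most half the measure $|U|$ of its parent, and $|\operatorname{hull}V|=O(|V|)$.

Suppose that $U\ne U^*$ was produced by a split. Then $\operatorname{hull}U$ has length $O(|U|)$, and its interior contains an endpoint of a child of $U^*$. There are $O(1)$ such endpoints, all multiples of $\frac12\lfloor\eta|U^*|\rfloor_2$. Moreover, nodes whose measures lie in one range $(l/2,l]$ are disjoint. This proves the following.

> **(A)** Among the nodes produced by splits with a given anchor $U^*$, only $O(1)$ have $|U|\in(l/2,l]$, for any $l$. All of them have $|U|=\Omega(\eta|U^*|)$.

A node inside a deal has $|U^*|\le4^w|U|$. So every node is at most $k$ generations below its anchor.

We check by induction that $h\le2^{-k/4}$, as Lemma 8 requires. Dealing preserves $|V|/|U|$. By (P1), an earlier split changes this ratio by a factor $1+O(2^{-k/4})$. The ratio therefore changes by at most a factor 2 between the anchor and the node. Hence
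$$h=O(2^{-k}|U^*|/|U|)=O(2^{-k}/\eta),\tag{14}$$
which is at most $2^{-k/4}$.

*Step 2: the layout.* Let $J(x)$ be the dyadic interval of the Huffman encoding of $x$. Let $A(x)$ be the union of the intervals $V$ of the earliest nodes with $U\subseteq J(x)$. A node of generation $n$ has $|\operatorname{hull}U|\le2^{w-n}$. So for $|x|=N$, these nodes occur by generation $\sigma N+w$ and partition $J(x)$. The sets $A(xs)$ are disjoint subsets of $A(x)$.

Let $(U,V)$ be a proper ancestor of one of these nodes. Then $U$ meets $J(x)$ but is not contained in it. Hence $J(x)\subseteq\operatorname{hull}U\subseteq U^*$, and so $A(x)\subseteq V^*$. The cuts made in $V$ are multiples of $2^{-k}|\operatorname{hull}V^*|$, and therefore of $2^{-k}|\operatorname{hull}A(x)|$. Thus $A$ is a $k$-layout.

*Step 3: the average length.* Put $n:=\sigma N+w$. By the log-sum inequality,
$$\sum_{x\in\mathcal S^N}\mu(x)\log\frac{\mu(x)}{|A(x)|}\le\sum_{\text{generation }n}P(U)\log\frac{P(U)}{|V|}.$$
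By the chain rule, the right side is at most the sum of the divergences of the deals and splits begun before generation $n$, each weighted by its probability $P(U)$.

The ready nodes up to generation $n$ have total probability at most $n/w+1$. So the deals contribute at most $(n/w+1)\,30k\Delta^2/R$.

A split has divergence $O(\eta^2+h^2)$, by property 2 of Lemma 8 and the $\chi^2$ bound. At least a third of its probability goes to children with dyadic $V$. Such a child is ready unless $|U|<2^{-w}|U^*|$. By (A) and (P1), these exceptions have total probability $O(n2^{-w})$. Hence all splits have total probability $O(n/k)$, and the terms $\eta^2$ contribute $O(nt_k^2)$.

In the last generation of a deal, (14) gives $h=O(2^{2w-k})\le\eta$. For the other splits, (14), (A), and (P1) give
$$\sum P(U)h^2=O(4^{-k})\sum_{U^*}P(U^*)\sum_{U\text{ with anchor }U^*}\frac{|U^*|}{|U|}=O(n4^{-k}/\eta)=O(nt_k^2).$$
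Divide by $N$ and apply Lemma 3. $\square$

### 3.4 Proof of Theorem 2

*Proof of part 1:* Theorem 1 covers $\Delta=0$, and it covers any bounded range of $k$ if $c_1$ is small. So we may assume that $k$ is large and $0<T\Delta\le1$. We verify (2) for the potential of Subsection 3.2. If $Z(x)=v$ on $\mathcal S^T$, then (2) is trivial. Otherwise Lemma 5 gives $\vartheta=O(G)$.

Draw $x\in\mathcal S^T$ according to $\nu$. Put $\Lambda:=\mu(x)/\nu(x)$ and $Y:=|\ln\Lambda|/(\Delta\sqrt T)$. Then $Y\le\sqrt T\le W$ and $|\Lambda-1|\le2\Delta\sqrt T\,Y$.

Hoeffding's lemma [13] states that $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2l^2/8}$ if $X$ ranges over an interval of length $l$. Each term $\ln r(s)$ of $\ln\Lambda$ ranges over an interval of length at most $\Delta$. Since $\mathbb E\,r(s)=1$, its mean lies in $[-\Delta^2/8,0]$. Applying the lemma to the $T$ independent terms gives $\mathbb Ee^{2Y}=O(1)$.

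We claim that $YD\le8B+2\vartheta e^{2Y}$. For $D\ge1$ this follows from (6), and for $2\vartheta e^Y\le D<1$ it follows from (7). For $D<2\vartheta e^Y$ it is immediate. By (5), we obtain $\mathbb E[YD]=O(G)$.

By (4), $|\varphi(Z)-\varphi(v)|\le2WD$. So the left side of (2) is
$$G+\mathbb E\big[(\Lambda-1)(\varphi(Z)-\varphi(v))\big]\ge G\big(1-O(W\Delta\sqrt k)\big).$$
Lemma 4 gives $W\sqrt k=O(1/t_k)$. The expression is therefore non-negative if $c_1$ is small enough. $\square$

*Proof of part 2:* Since $\max r-\min r\ge\frac12\min(\Delta,1)$, some symbol has $|\mu(s)-\nu(s)|\ge\frac p4\min(\Delta,1)$. Pinsker's inequality gives
$$L_{\rm Huff}-H\ge p^2\min(\Delta,1)^2/8.\tag{15}$$
Choose $R$ with $400\sigma/R\le p^2/32$. Then choose $c_2$ with $\sigma C_R\le p^2c_2^2/32$.

Suppose first that $\Delta\le\Delta_0$, for a small constant $\Delta_0$ depending on $\sigma$. Since $L^{(k)}$ is non-increasing, it suffices to treat the least $k$ with $\Delta\ge c_2t_k$. This $k$ is large, and $\Delta\le2c_2t_k\le\eta$. Lemma 6 gives $L^{(k)}-H\le p^2\Delta^2/16$. By (15), $L^{(k)}<L_{\rm Huff}$.

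If $\Delta>\Delta_0$, then (15) gives $L_{\rm Huff}>H+1/N$ for an $N$ depending only on $\sigma$. A Huffman code for blocks of $N$ symbols has rate at most $H+1/N$ and codeword lengths at most $k_0:=\sigma^N$. Let $A(x)$ be the union of the intervals of the encodings of all ways to complete the last block of $x$. This is a $k_0$-layout, so $L^{(k_0)}<L_{\rm Huff}$.

Finally, $t_{k+1}/t_k$ lies between $\frac12$ and $2^{-2/3}$. Parts 1 and 2 therefore give $t_{\kappa(\mu)}=\Theta(\Delta)$ for $0<\Delta\le\frac12$. Taking logarithms yields the formula for $\kappa(\mu)$. $\square$

## 4 Conclusion

We studied how much decoding delay is needed to improve on the Huffman code of an i.i.d. source. Over all finite alphabets and for $k\ge2$, the largest spread that guarantees optimality for delay $k$ is exactly $2^{1-k}$. As a consequence, the first bit of delay is the only one that is useless for every source.

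For a fixed alphabet size, the threshold has order $k^{-1/6}2^{-2k/3}$, which determines the required delay up to an additive constant. We have not determined this constant or its dependence on the alphabet size.

## Appendix A

### Proof of Lemma 3

Fix $N$. For $|x|=N$, replace $A(x)$ by one of its dyadic intervals of length $2^{-k}|\operatorname{hull}A(x)|$. Restart the layout inside this interval, and repeat every $N$ symbols. This gives a $k$-layout $A'$. Define $g(x)$ by $I(g(x))=\operatorname{hull}A'(x)$.

Index the code tables by the sequences $a$ of length less than $N$, and define $f_a(s)$ by $g(as)=g(a)f_a(s)$. The next table is $as$, or $\lambda$ if $|as|=N$. This code-tuple is regular and extendable, and
$$NL(F)=\sum_{x\in\mathcal S^N}\mu(x)|g(x)|\le k+\sum_{x\in\mathcal S^N}\mu(x)\log\frac1{|A(x)|}.$$

To check the delay, fix $a$, $x$, and $c\in\mathcal C^k$. The interval $I(g(ax)c)$ is either contained in $A'(ax)$ or disjoint from it. If $f_a^*(x)c\preceq f_a^*(x')$, then this interval contains $A'(ax')$.

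In the first case $A'(ax')\subseteq A'(ax)$. This forces $x\preceq x'$, since incomparable sequences have disjoint sets and proper prefixes have strictly larger sets. In the second case $x\not\preceq x'$. So Definition 2 holds. Now let $N\to\infty$. $\square$

### Proof of Lemma 4

We integrate in the variable $\ln z$ over a circle of length $\ln2$. We have $W\le66\sum_\alpha W_\alpha$, where $W_\alpha$ is the integral of the reciprocal of $\zeta$ plus the expression in braces in (3).

The set $\Gamma_\alpha$ has at most $2^\alpha$ points on the circle, and $\ln(1/\zeta)=O(k)$. So the terms with $\alpha\le k/2$ contribute $O(k2^{k/2})$.

Let $\alpha>k/2$, and put $\delta:=2^{-\alpha}$ and $N:=2^{k-\alpha}$. The set $\mathcal R_{\alpha,h}$ has $O(h^42^{-h/2}N)$ points on the circle. Hence $\{d_\alpha\le t\}$ has measure $O(Nt)$. It follows that $\int d_\alpha^{-\gamma}=O(N^\gamma)$ for $\gamma\in\{\frac12,\frac56\}$.

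Divide the circle into $2^\alpha$ equal arcs. Since $d_\alpha$ is 1-Lipschitz, only $O(N)$ arcs contain a point with $d_\alpha\le\delta$. Each of them contributes $O(k)$ to $W_\alpha$.

On any other arc, $d_\alpha$ varies by at most a factor 2. Let $y$ be the minimum of $q_\alpha d_\alpha/\delta$ on the arc. There, the second term in the braces is at least $\delta y^2/(1+y)$, and the first is the distance to a $\delta$-separated set. So the arc contributes
$$O\Big(\ln\Big(1+\frac{1+y}{y^2}\Big)\Big)=O(y^{-\gamma}).$$
Summing over the arcs gives $W_\alpha=O\big(kN+2^{\alpha(1-\gamma)}(N/q_\alpha)^\gamma\big)$.

We have $N/q_\alpha=g_\alpha2^{\alpha_0}2^{(\alpha_0-\alpha)/2}$. Take $\gamma=\frac12$ for $\alpha<\alpha_0$, and $\gamma=\frac56$ otherwise. Then
$$W_\alpha=O\big(k2^{k-\alpha}+2^{\alpha_0}g_\alpha2^{-|\alpha-\alpha_0|/4}\big).$$
Therefore $W=O(k2^{k/2}+2^{\alpha_0})=O(2^{\alpha_0})$. $\square$

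### Proof of Lemma 7

Put $K:=17N$. For $n\ge0$, let $E_n$ be the set of $t$ such that $a_j(t)\in g\mathbb Z$ for some $j$ and some power of two $g\ge|b_j|K^{-n}$. It is a union of $N$ sets, each $K^{-n}$-separated.

We choose nested closed intervals $J_n$ of length $K^{-n}$, starting with $J_0=[0,1]$. Divide $J_n$ into $K$ equal parts. At most $4N$ points of $E_n$ are within $K^{-n}$ of $J_n$. Each of them is closer than $K^{-n-1}$ to at most four parts. So some part $J_{n+1}$ is at least $K^{-n-1}$ away from $E_n$. Let $t$ be the common point of all $J_n$.

Given $j$ and $g\le N|b_j|$, take the least $n\ge0$ with $g\ge|b_j|K^{-n}$. Then $g\le|b_j|K^{1-n}$. The distance from $a_j(t)$ to $g\mathbb Z$ is at least $|b_j|K^{-n-1}\ge g/K^2=2\beta g$. $\square$

## Appendix B

### List of Notations

| Symbol | Meaning | Defined in |
|---|---|---|
| $\ell$, $\Delta$ | Huffman lengths and their spread | Section 1 |
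| $I(c)$, $\operatorname{hull}E$ | dyadic interval of $c$; shortest one containing $E$ | Section 2 |
| $\Gamma_\alpha$ | positive numbers with at most $\alpha$ significant bits (powers of two for $\alpha=0$) | Section 2 |
| $A_i(x)$, $v_i$ | code space used by $x$; measure of $A_i(\lambda)$ | Subsection 2.2 |
| $L^{(k)}$, $\kappa(\mu)$ | best length for delay $k$; least useful delay | Subsection 2.3 |
| $\nu$, $r$, $p$ | $2^{-\ell}$, $\mu/\nu$, $2^{1-\sigma}$ | Subsection 2.3 |
| $Z_i(x)$ | measure of $A_i(x)$ divided by $\nu(x)$ | Subsection 2.3 |
| $t_k$ | $k^{-1/6}2^{-2k/3}$ | Theorem 2 |
| $\theta$, $W$ | function defining the potential; integral of $1/\theta$ over a period | Subsection 3.2 |
| $P$, $\eta$, $w$ | law of the Huffman output; $\sqrt k\,t_k$; $\lfloor k/10\rfloor$ | Subsection 3.3 |
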